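# The Optimal Trade-off Between Bits, Rounds and Efficiency in Decentralized Quantile Regression for Feature-Distributed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication is needed for statistically efficient quantile regression when the features are spread over a network. On any connected network of diameter $D$, an efficiency loss of $\eta$ in $t$ rounds requires a number of bits per observation of order $\log\cdots\log(1/\eta)$, with exactly $\lfloor t/D\rfloor$ logarithms, and this number suffices. The lower bound covers all interactive protocols and all estimators. Consequently, a constant number of bits per observation reproduces the pooled estimator to first order if and only if the number of rounds diverges, however slowly. The optimal order is attained by a deterministic successive refinement algorithm, `SR-qr`. It also yields Wald intervals without any independence assumption across machines.

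## 1 Introduction

Records on the same individuals are often divided by variable, with each institution holding some of the features. Such data are harder to analyze than data divided by sample. Every residual involves all the sites, so distributed algorithms typically exchange a vector of length $n$ in each iteration (Hu et al., 2019; Huang and Tsay, 2024).

We consider the quantile regression (QR) model
$$
y_i=\sum_{j=1}^m x_{ij}^\top\beta_{0,j}+\varepsilon_i,\qquad \mathbb P(\varepsilon_i\le 0\mid x_i)=\tau,\qquad i=1,\dots,n. \tag{1}
$$
Machine $j$ holds the features $x_{ij}\in\mathbb R^{p_j}$, all machines hold the responses, and $p=\sum_jp_j$. With pooled data one would use the estimator of Koenker and Bassett (1978),
$$
\hat\beta\in\arg\min_{\beta\in\mathcal B}\sum_{i=1}^n\rho_\tau(y_i-x_i^\top\beta),\qquad \rho_\tau(u)=u\,\psi(u),\quad \psi(u)=\tau-I(u<0), \tag{2}
$$
where $\mathcal B$ is the parameter set.

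Xiao, Liu, Pan and Long (2025) proposed a decentralized algorithm, `DSG-cqr`, for this model. It smooths the loss and attains the pooled rate after order $\log n$ iterations, each of which passes $n$ real numbers over every link. They also choose the number of mixing rounds that minimizes its communication. This optimizes one algorithm. It leaves open how little communication *any* method needs to be as efficient as $\hat\beta$.

Estimation under a bit constraint goes back to Zhang and Berger (1988); see Han and Amari (1998). For a correlation between two machines with unlimited samples, Hadar et al. (2019) found the minimax risk and showed that interaction does not improve it. Tan and Han (2026) treat sparse covariance matrices. A recent preprint on high-dimensional feature-distributed data (arXiv:2612.12417) uses finite-bit scores, with a cost linear in $n$ per update, and bounds the communication needed to recover Gaussian noise. To our knowledge, the joint dependence of the efficiency of QR on bits and rounds has not been determined.

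This paper makes three contributions. First, we construct an algorithm that loses at most $\eta$ in efficiency using $t$ rounds and
$$
O\Big(n\,\underbrace{\log\cdots\log}_{\lfloor t/D\rfloor}\,(1/\eta)\Big) \tag{3}
$$
bits per link. It exploits the non-smoothness of the loss: the score depends on a residual only through its sign, and most signs are settled by a few digits. Second, we prove that (3) cannot be improved by any protocol, including protocols that make no attempt to compute residuals or to imitate $\hat\beta$. Third, we give a version whose cost per observation does not grow with the dimension, and confidence intervals that do not need the block-diagonal assumption of Xiao et al. (2025).

Several ingredients are borrowed. Discarding observations whose signs are known is the preprocessing idea of Portnoy and Koenker (1997), and our bias correction is the multilevel method of Giles (2008). Iterated logarithms occur in the round complexity of set disjointness and set intersection (Sağlam and Tardos, 2013; Brody et al., 2014). Conditioning on a prefix of one input and a suffix of the other is standard in information complexity (Braverman and Rao, 2014). The closest relatives of our variance decomposition are the gap-majority lemmas for sums of Boolean functions (Sawettamalya and Yu, 2026; Sawettamalya, 2026; Wang, 2026). The main new step is a recursion, one per $D$ rounds, for the overlap of two posterior densities.

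Section 2 presents the methodology and the main results, and Section 3 concludes. All proofs are in the appendices.

## 2 Methodology and Main Results

### 2.1 Notations and Preliminary

We write $\|\cdot\|$ for the Euclidean or operator norm and $v^{[a]}$ for coordinate $a$ of a vector $v$. Let $\ell(z)=\max\{1,\log z\}$, let $\ell_k$ be its $k$-fold iterate, and let $\log^*z=\min\{k\ge1:\ell_k(z)=1\}$. Induction on $k\ge1$ gives, for $A,z\ge1$,
$$
\ell_k(Az)\le A\,\ell_k(z),\qquad \ell_k(z^A)\le A\,\ell_k(z). \tag{4}
$$

*Protocols.* The $m\ge2$ machines form a connected undirected graph of diameter $D$, and each holds at least one feature. In each of $t$ synchronous rounds, every machine sends a message to each neighbor. A message may depend on the sender's features, the responses, public or private random coins, and the messages received earlier. At the end, machine $j$ outputs an estimate $\tilde\beta_j$ of its own block, and $\tilde\beta$ stacks these estimates.

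A protocol has *rate* $R$ if, for every value of the responses and coins, the record of messages on each link takes at most $2^{nR}$ values. Thus $R$ counts bits per link per observation, summed over all rounds.

The rows are i.i.d. We fix $\tau\in(0,1)$ and positive constants $K>1,\sigma_l,\underline f,\overline f,l_f$, and put $\mathcal B=\{\beta:\|\beta\|_1\le K\}$. Let $\mathcal P$ be the class of laws satisfying (1) and the following conditions.

**C1)** $\|x\|_\infty\le1$, $\|\beta_0\|_1\le K-1$, and the eigenvalues of $\Sigma=\mathbb E(xx^\top)$ are at least $\sigma_l$.

**C2)** The conditional density $f(\cdot\mid x)$ of $\varepsilon$ is $l_f$-Lipschitz and bounded by $\overline f$, and $f(0\mid x)\ge\underline f$.

These conditions allow an intercept, heteroscedasticity, heavy-tailed errors and dependence across machines. Define
$$
H=\mathbb E\{f(0\mid x)xx^\top\},\qquad \Omega=\tau(1-\tau)H^{-1}\Sigma H^{-1},\qquad \bar g=\frac1n\sum_{i=1}^nx_i\psi(\varepsilon_i).
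$$
The matrix $\Omega$ is the asymptotic covariance of $\sqrt n(\hat\beta-\beta_0)$. We measure the loss of efficiency in two ways:
$$
\mathcal D_n=\sup_{P\in\mathcal P}n\,\mathbb E\|\tilde\beta-\hat\beta\|^2,\qquad
\mathcal E_n=\sup_{P\in\mathcal P}\max_{a\le p}\Big\{n\,\mathbb E\big(\tilde\beta^{[a]}-\beta_0^{[a]}\big)^2-\Omega_{aa}\Big\}.
$$
The first is the distance from the pooled estimator. The second is the excess risk.

### 2.2 Successive Refinement of the Residuals

For $x\in[-1,1]^p$, let $[x]_b$ be its coordinatewise $b$-bit rounding, so that $\|[x]_b-x\|_\infty\le2^{-b}$. A *phase* consists of $D$ rounds. In one phase every machine can flood a message along its breadth-first tree, using each link at most once.

Given a pilot estimate $\beta^\circ\in\mathcal B$, let $r_i=y_i-x_i^\top\beta^\circ$. To *query row $i$ at depth $b$* means to flood $[x_i]_b$. This costs at most $pb$ bits per link, and it gives every machine $r_i^{(b)}=y_i-[x_i]_b^\top\beta^\circ$, where
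$$
|r_i^{(b)}-r_i|\le K2^{-b}. \tag{5}
$$

The algorithm has inputs $k\ge1$ and $\eta$. Start from $b=\lceil\log_2(C_1/\eta)\rceil$, with $C_1$ a large constant. Apply $b\mapsto\lceil3\log_2b\rceil$ until it has been applied $k-1$ times or $b\le12$. Sorting the values gives depths $b_1<\dots<b_q$ with $q\le k$ and $2^{-b_{s-1}}\le b_s^{-3}$.

Put $n_0=\lceil n^{4/5}\rceil$, $h=n^{-1/4}$, $L=\lceil\log_2n\rceil$, $\mathcal I=\{2n_0+1,\dots,n\}$ and $N=|\mathcal I|$. For $0\le l\le L$, let $\mathcal I_l$ contain the first $N_l=\lceil2^{-l/2}N\rceil$ elements of $\mathcal I$.

**Algorithm 1 (`SR-qr`).**

1. *Pilot.* During phase 1, also flood $\bar x_i=[x_i]_L$ for $i\le2n_0$. Let $\beta^\circ$ minimize $\sum_{i\le n_0}\rho_\tau(y_i-\bar x_i^\top\beta)$ over $\mathcal B$, with a common rule for ties. Let
$$
\hat H=\frac1{2hn_0}\sum_{n_0<i\le2n_0}I\big(|y_i-\bar x_i^\top\beta^\circ|\le h\big)\,\bar x_i\bar x_i^\top,
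$$
with eigenvalues below $\underline f\sigma_l/2$ raised to that value.

2. *Screening.* Set $\mathcal A_1=\mathcal I$. In phase $s=1,\dots,q-1$, query the rows of $\mathcal A_s$ at depth $b_s$, and keep
$$
\mathcal A_{s+1}=\{i\in\mathcal A_s:|r_i^{(b_s)}|\le K2^{-b_s}\}.
$$
By (5), every machine knows $\psi(r_i)$ for each discarded row.

3. *Last phase.* For each $0\le l\le L$, query the rows of $\mathcal A_q\cap\mathcal I_l$ at depth $b_q+l$. Machine $j$ also floods $\sum_{i\in\mathcal I\setminus\mathcal A_q}x_{ij}\psi(r_i)$, rounded to integers.

4. *Update.* Let $g_i=x_i\psi(r_i)$. Put $g_i^{(l)}=[x_i]_{b_q+l}\,\psi(r_i^{(b_q+l)})$ for $i\in\mathcal A_q$, and $g_i^{(l)}=g_i$ otherwise. Using the rounded sums, compute
$$
\hat g=\frac1N\sum_{i\in\mathcal I}g_i^{(0)}+\sum_{l=1}^L\frac1{N_l}\sum_{i\in\mathcal I_l}\big(g_i^{(l)}-g_i^{(l-1)}\big),\qquad \tilde\beta=\beta^\circ+\hat H^{-1}\hat g. \tag{6}
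$$

Message lengths are fixed in advance. In phase $s\ge2$, a batch of queries drawn from $\mathcal I_l$ is allotted room for $4K\overline f\,2^{-b_{s-1}}N_l+n^{3/5}$ rows. If a batch overflows, which all machines can see, they output $\beta^\circ$.

**Theorem 1.** *There are constants $C,n_1$, depending only on $p$ and the constants of $\mathcal P$, with the following property. For every connected network, $k\ge1$, $n\ge n_1$ and $n^{-1/6}\le\eta\le1$, `SR-qr` uses at most $kD$ rounds, has rate at most $C\ell_k(1/\eta)$, and satisfies*
$$
\mathcal D_n\le\eta,\qquad \sup_{P\in\mathcal P}n\,\mathbb E\|\tilde\beta-\beta_0-H^{-1}\bar g\|^2\le\eta .
$$

A phase of depth $b$ leaves a fraction of order $2^{-b}$ of the rows undecided, so the next phase can afford an exponentially larger depth. The second sum in (6) removes the rounding bias. Without it, the last depth would have to grow with $n$.

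The rate in Theorem 1 contains a factor $p$, which a *scalar version* removes. Run the pilot in a phase of its own. To answer a query at depth $b$, machine $j$ rounds $x_{ij}^\top\beta_j^\circ$ to a multiple of $K2^{-b}/m$. These values are summed up a breadth-first tree and the total is sent back down, which gives (5) in at most $2D$ rounds. In step 4, use $x_i$ in place of $[x_i]_{b_q+l}$. Each machine then computes its own block of $\hat g$ and floods it to precision $1/n$.

**Theorem 2.** *There are a universal $a_0>0$ and constants $C_0,n_1$, depending only on the constants of $\mathcal P$, with the following property. If $n\ge n_1$, $p\le n^{a_0}$, $k\ge1$ and $n^{-1/6}\le\eta\le1$, then the scalar version uses at most $2(k+1)D$ rounds, has $\mathcal D_n\le\eta$, and has rate at most*
$$
C_0\{\ell_k(p/\eta)+\log m\}.
$$

With $k=\log^*n$, each link therefore carries $O(\log m)$ bits per observation in total, throughout this range of dimensions.

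### 2.3 Lower Bounds for Arbitrary Protocols

From now on, $p$ and the network are fixed. The lower bounds hold at each law $P_0\in\mathcal P$ satisfying the following nondegeneracy condition.

**C3)** Two machines $j_1,j_2$ at distance $D$ hold features, labelled $x^{[1]}$ and $x^{[2]}$, with nonzero coefficients. Write $x=(x^{[1]},x^{[2]},x')$. The law of $x$ dominates a positive multiple of $\mathrm{Unif}(J_1)\otimes\mathrm{Unif}(J_2)\otimes\pi$, for some nondegenerate intervals $J_1,J_2$ and some probability law $\pi$.

For the excess risk we also use the next condition.

**C4)** $f(0\mid x)$ equals a constant $f_0$, and the bounds involving $K,\underline f,\overline f,l_f$ in C1) and C2) hold with slack.

The domination in C3) holds whenever the non-constant features have a density bounded below on some box. The constancy in C4) makes $\Omega$ the right benchmark, since otherwise weighted QR improves on $\hat\beta$ (Newey and Powell, 1990). Independent uniform features with Gaussian errors satisfy both conditions for suitable class constants.

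With $H$ and $\beta_0$ taken from $P_0$, put
$$
w(x)=(H^{-1}x)^{[2]},\qquad S=\sum_{i=1}^nw(x_i)\,\psi(y_i-x_i^\top\beta_0).
$$
Let $\mathcal V$ denote everything that machine $j_2$ knows at the end of the protocol.

**Proposition 1.** *Under C3) there are $c,\eta_0,n_1>0$, depending only on $P_0$ and $m$, with the following property. Let $n\ge n_1$ and $0<\eta\le\eta_0$, and let $Q\in\mathcal P$ satisfy $Q\ge P_0/2$. If a protocol with $t$ rounds and rate $R$ has*
$$
\mathbb E_Q\operatorname{Var}_Q(S\mid\mathcal V)\le\eta n,
$$
*then*
$$
t\ge D\qquad\text{and}\qquad R\ge c\,\ell_{\lfloor t/D\rfloor}(1/\eta). \tag{7}
$$

The proposition says that the aggregate score cannot be approximated more cheaply than by settling the signs one at a time. It has two statistical consequences.

**Theorem 3.** *Let $P_0$ satisfy C3). There are $c,\eta_0,n_1>0$ for which the following hold.*

*(a) If $n\ge n_1$, $n^{-1/6}\le\eta\le\eta_0$ and $n\,\mathbb E_{P_0}(\tilde\beta^{[2]}-\hat\beta^{[2]})^2\le\eta$, then (7) holds.*

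*(b) Assume also C4), and let $\mathcal P_n(A)=\{P\in\mathcal P:|dP/dP_0-1|\le A/\sqrt n\}$. Fix $t$, $R$ and $0<\eta\le\eta_0$ for which (7) fails. Then every sequence of protocols with $t$ rounds and rate $R$ satisfies*
$$
\lim_{A\to\infty}\liminf_{n\to\infty}\sup_{P\in\mathcal P_n(A)}\Big\{n\,\mathbb E_P\big(\tilde\beta^{[2]}-\beta_0^{[2]}(P)\big)^2-\Omega_{22}(P)\Big\}>\eta .
$$

The protocols in Theorem 3 may be tailored to $P_0$, and machine $j_2$ is asked for only one of its own coefficients. In part (b), all the competing laws satisfy the linear quantile model exactly.

### 2.4 The Optimal Trade-off

Let $R_n^*(t,\eta)$ be the infimum of the rates of $t$-round protocols with $\mathcal D_n\le\eta$. Let $R^*(t,\eta)$ be the infimum of those $R$ for which some sequence of $t$-round protocols of rate $R$ has $\limsup_n\mathcal E_n\le\eta$.

**Theorem 4.** *Suppose that $\mathcal P$ contains a law satisfying C3) and C4). There are $c,C,\eta_0,n_1>0$ such that, for all $t\ge D$ and $0<\eta\le\eta_0$,*
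$$
c\,\ell_{\lfloor t/D\rfloor}(1/\eta)\le R^*(t,\eta)\le C\,\ell_{\lfloor t/D\rfloor}(1/\eta).
$$
*The same bounds hold for $R_n^*(t,\eta)$ when $n\ge n_1$ and $\eta\ge n^{-1/6}$. For $t<D$, no finite rate suffices.*

The constants do not depend on $n$, $t$ or $\eta$, so the number of logarithms is exact. Table 1 lists the regimes. One more logarithm costs $2$ rounds on a star, $\lfloor m/2\rfloor$ rounds on a circle and $m-1$ rounds on a line.

**Table 1.** Optimal number of bits per link and observation for efficiency loss $\eta$.

| Rounds | Order of the optimal rate |
|---|---|
| $t<D$ | not attainable |
| $D\le t<2D$ | $\log(1/\eta)$ |
| $2D\le t<3D$ | $\log\log(1/\eta)$ |
| $kD\le t<(k+1)D$ | $\ell_k(1/\eta)$ |
| $t\ge D\log^*(1/\eta)$ | $1$ |

**Corollary 1.** *Let $P_0$ satisfy C3).*

*(a) Protocols of bounded rate with $t_n$ rounds can achieve $\tilde\beta-\hat\beta=o_{P_0}(n^{-1/2})$ if and only if $t_n\to\infty$.*

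*(b) The accuracy $\mathcal D_n\le n^{-1/6}$ is attained at bounded rate in $D\log^*n$ rounds. Every sequence of bounded-rate protocols attaining it uses at least $D(\log^*n-O(1))$ rounds.*

### 2.5 Feature-Distributed Inference

The pilot rows determine all blocks of $H$ and $\Sigma$, including those that involve two machines. Put $\hat\Sigma=n_0^{-1}\sum_{i\le n_0}\bar x_i\bar x_i^\top$ and $\hat\Omega=\tau(1-\tau)\hat H^{-1}\hat\Sigma\hat H^{-1}$.

**Corollary 2.** *Run `SR-qr` with $\eta_n\to0$ and $\eta_n\ge n^{-1/6}$. For every $P\in\mathcal P$ and $v\ne0$, we have $\hat\Omega\overset{p}{\to}\Omega$ and*
$$
\frac{\sqrt n\,v^\top(\tilde\beta-\beta_0)}{(v^\top\hat\Omega v)^{1/2}}\overset{d}{\to}N(0,1).
$$

These Wald intervals have the same asymptotic length as the pooled ones and need no further communication.

**Remark 1.** `SR-qr` discloses rounded features, and we claim no privacy guarantee for it. The lower bounds apply to private protocols as well, and to any finite-precision implementation of `DSG-cqr`.

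## 3 Conclusion

The communication cost of efficient feature-distributed QR is determined, up to constant factors, by the target efficiency and by the number of times information can cross the network. Each crossing removes one logarithm. Full efficiency at a constant number of bits per observation is possible, but only with an unbounded number of crossings. The matching bounds assume bounded features and a fixed dimension. The leading constants, and their optimal dependence on $p$ and $m$, remain open.

## Appendix A: Proofs of Theorems 1 and 2

In this appendix, $C_0$ depends only on the constants of $\mathcal P$. The letter $C$ denotes $C_0$ times a universal power of $p$, and we assume $n\ge C$. Let $F(\cdot\mid x)$ be the conditional distribution function of $\varepsilon$.

**Lemma A.1.** *With probability at least $1-n^{-3}$,*
$$
\|\beta^\circ-\beta_0\|\le Cn^{-2/5}\sqrt{\log n},\qquad \|\hat H-H\|\le Cn^{-1/4}.
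$$
*Moreover, $n\,\mathbb E\|\hat\beta-\beta_0-H^{-1}\bar g\|^2\le Cn^{-1/5}$.*

*Proof.* Write $\rho_\tau(e-s)-\rho_\tau(e)=-s\psi(e)+\Lambda(e,s)$, as in Knight (1998). Then $0\le\Lambda(e,s)\le|s|\,I(|e|\le|s|)$ and
$$
\mathbb E\{\Lambda(\varepsilon,s)\mid x\}=\int_0^s\{F(z\mid x)-\tau\}\,dz .
$$
By C2), this integral is within $l_f|s|^3$ of $f(0\mid x)s^2/2$, and it is at least $s^2/C_0$ for $|s|\le2K$. So the population excess loss at $\beta_0+\delta\in\mathcal B$ is at least $\|\delta\|^2/C_0$.

The excess loss of one row is bounded by $\|\delta\|_1$. Apply Hoeffding's inequality on a $1/n$-net of $\mathcal B$. With probability $1-n^{-4}$, the average excess loss of $\nu$ given rows is then within $C\|\delta\|\sqrt{\log n/\nu}+C/n$ of its mean, uniformly on $\mathcal B$. Rounding the pilot rows changes the average loss by at most $K/n$. Taking $\nu=n_0$ gives the bound on $\beta^\circ$. Taking $\nu=n$ gives $\|\hat\beta-\beta_0\|\le\varrho:=C\sqrt{\log n/n}$.

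Given $\beta^\circ$, the unmodified $\hat H$ is an i.i.d. average whose mean is within $C(h+\|\beta^\circ-\beta_0\|+1/n)$ of $H$. Bernstein's inequality bounds its fluctuation by $C\sqrt{\log n/(n_0h)}$, with probability $1-n^{-4}$. Both terms are at most $Cn^{-1/4}$, and on this event the eigenvalue correction is inactive.

Finally, $\Lambda(\varepsilon,x^\top\delta)$ is at most $C\|\delta\|$ and has second moment at most $C\|\delta\|^3$. Bernstein's inequality on an $n^{-2}$-net gives, with probability $1-n^{-4}$,
$$
\sup_{\|\delta\|\le\varrho}\Big|\frac1n\sum_i\Lambda(\varepsilon_i,x_i^\top\delta)-\frac12\delta^\top H\delta\Big|\le C(\log n/n)^{5/4}.
$$
With the same probability, $\delta^*=H^{-1}\bar g$ satisfies $\|\delta^*\|\le\varrho$ and $\beta_0+\delta^*\in\mathcal B$. Comparing the objective (2) at $\hat\beta$ and at $\beta_0+\delta^*$ gives
$$
\|\hat\beta-\beta_0-\delta^*\|^2\le C(\log n/n)^{5/4}.
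$$
Off these events the left side is at most $C$. The last claim follows. ∎

**Accuracy.** Condition on the pilot rows, and ignore overflow for the moment. For $i\in\mathcal I$, the vectors $(g_i,g_i^{(0)},\dots,g_i^{(L)})$ are i.i.d., and $r_i$ has a density bounded by $\overline f$. By (5), the signs of $r_i$ and $r_i^{(b)}$ can differ only if $|r_i|\le K2^{-b}$. Hence
$$
\mathbb E\|g_i^{(l)}-g_i\|+\mathbb E\|g_i^{(l)}-g_i\|^2\le C2^{-b_q-l}.
$$

The mean of $\hat g-N^{-1}\sum_{\mathcal I}g_i$ telescopes to $\mathbb E(g_i^{(L)}-g_i)$, which has norm at most $C/n$. By Minkowski's inequality, the centered part has $L^2$ norm at most
$$
\sum_{l=0}^L\big(C2^{-b_q-l}/N_l\big)^{1/2}\le C\big(2^{-b_q}/n\big)^{1/2}.
$$
Rounding the transmitted sums adds at most $C/n$.

Let $\delta=\beta^\circ-\beta_0$ and $\bar g_{\mathcal I}=N^{-1}\sum_{\mathcal I}x_i\psi(\varepsilon_i)$. By C2),
$$
\|\mathbb Eg_i+H\delta\|\le C\|\delta\|^2,\qquad \mathbb E\|g_i-x_i\psi(\varepsilon_i)\|^2\le C\|\delta\|.
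$$
Therefore $\hat g=\bar g_{\mathcal I}-H\delta+\Xi$, where
$$
\mathbb E\|\Xi\|^2\le C\big(2^{-b_q}/n+\|\delta\|/n+\|\delta\|^4+n^{-2}\big).
$$
It follows that
$$
\tilde\beta-\beta_0-H^{-1}\bar g_{\mathcal I}=\hat H^{-1}(\hat H-H)\delta+(\hat H^{-1}-H^{-1})\bar g_{\mathcal I}+\hat H^{-1}\Xi .
$$
On the event of Lemma A.1, $n$ times the mean square of this expression is at most $C(2^{-b_q}+n^{-1/5})$. Also, unconditionally, $n\,\mathbb E\|\bar g_{\mathcal I}-\bar g\|^2\le Cn_0/n$.

A row of $\mathcal A_s$ with $s\ge2$ has $|r_i|\le2K2^{-b_{s-1}}$, an event of probability at most $4K\overline f\,2^{-b_{s-1}}$. By Hoeffding's inequality, each of the at most $C\log n$ batches overflows with probability at most $\exp(-2n^{1/5})$. Since $\|\tilde\beta\|\le C\log n$ always, the exceptional events are negligible. Thus
$$
n\,\mathbb E\|\tilde\beta-\beta_0-H^{-1}\bar g\|^2\le C\big(2^{-b_q}+n^{-1/5}\big).
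$$
By Lemma A.1 the same bound holds for $\mathcal D_n$. Both are at most $\eta$ once $C_1$ and $n$ exceed a suitable $C$. The argument applies to both versions of the algorithm.

**Communication.** A query at depth $b$ costs at most $\chi(b+\sigma)$ bits per link. For flooding, $(\chi,\sigma)=(p,0)$. For the scalar version, $(\chi,\sigma)=(2,\log_2m+4)$, because the partial sums are integers of absolute value at most $m2^{b+1}$ in the chosen unit.

We have $\sum_lN_l(b+l+\sigma)\le C_0n(b+\sigma)$. So the queries of phase 1 cost at most $C_0\chi n(b_1+\sigma)$. Apart from the $n^{3/5}$ spare rows per batch, phase $s\ge2$ costs at most $C_0\chi n\,b_s^{-3}(b_s+\sigma)$. The depths are distinct positive integers, so these costs sum to at most $C_0\chi n(b_1+\sigma)$. The pilot, the spare rows and the final sums add at most $C_0pn^{4/5}\log n$.

It remains to bound $b_1$. We have $b_q\le25\,\ell(C_1/\eta)$. If $b\le25z$ with $z\ge1$, then $\lceil3\log_2b\rceil\le25\,\ell(z)$. Hence $b_1\le25\,\ell_k(C_1/\eta)$, which also holds if the recursion stopped early at $b_1\le12$.

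The flooding version uses $qD$ rounds, because its first phase does not need $\beta^\circ$. With (4), this proves Theorem 1. The scalar version uses at most $D+2qD+D$ rounds. Every $C$ above is polynomial in $p$, so the requirement $n\ge C$ holds for large $n$ when $p\le n^{a_0}$ and $a_0$ is small. Since (4) gives $\ell_k(C_1/\eta)\le C_0\ell_k(p/\eta)$, Theorem 2 follows. ∎

## Appendix B: Proof of Proposition 1

Entropy, denoted by $\mathrm{Ent}$, and mutual information $\mathsf I$ are measured in nats. Besides Pinsker's inequality, we use the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6):
$$
\sum_a\min\{P(a),P'(a)\}\ge\tfrac12\exp\{-\mathrm{KL}(P\Vert P')\}. \tag{8}
$$

**Lemma B.1.** *Let $U=(U_1,\dots,U_M)$ and $V=(V_1,\dots,V_M)$ be independent and uniform on $[0,1]^M$. For $s=1,\dots,k$, let $A_s$ be a finitely valued function of $(U,T_{s-1})$ and $B_s$ a finitely valued function of $(V,T_{s-1})$, where $T_s=(A_1,B_1,\dots,A_s,B_s)$. Put $T=T_k$ and $J=\mathrm{Ent}(T)/M$. Let*
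$$
G=\sum_{i=1}^M\phi_i(U_i,V_i),\qquad \phi_i(u,v)=w_i(u,v)\,\psi(v-u),
$$
*where each $w_i$ is affine and $|w_i|\ge w_0$ on $[0,1]^2$. Then there is $\omega\in(0,1]$ such that*

*(i) $\mathbb E\operatorname{Var}(G\mid V,T)\ge Mw_0^2\,\omega^4/96$;*

*(ii) $\omega\ge1-\sqrt J$;*

*(iii) $\ell_k(1/\omega)\le2J+4$ if $k\ge1$.*

*Proof.* Each value of $T_s$ determines a product set of inputs, so $U$ and $V$ are independent given $T_s$. Let $\mu_i^s$ be the density of $U_i$ given $(U_{<i},T_s)$, and let $\nu_i^s$ be the density of $V_i$ given $(V_{>i},T_s)$. Define the average overlap
$$
\omega_s=\frac1M\sum_{i=1}^M\mathbb E\int_0^1\min\{\mu_i^s(u),\nu_i^s(u)\}\,du .
$$
Then $\omega_0=1$. We take $\omega=\omega_k$ and write $\mu_i=\mu_i^k$, $\nu_i=\nu_i^k$.

*Proof of (i).* Condition on $T$, so that the space of square-integrable functions is $L^2(U)\otimes L^2(V)$. On the two factors define
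$$
\Delta_i=\mathbb E(\cdot\mid U_{\le i})-\mathbb E(\cdot\mid U_{<i}),\qquad
\nabla_i=\mathbb E(\cdot\mid V_{\ge i})-\mathbb E(\cdot\mid V_{>i}).
$$
The operators $\Pi_i=\Delta_i\otimes\nabla_i$ are mutually orthogonal projections, and they annihilate every function of $V$ alone. Moreover, $\Delta_i$ annihilates $\phi_l$ for $l<i$, and $\nabla_i$ annihilates $\phi_l$ for $l>i$. Hence $\Pi_iG=\Pi_i\phi_i$, and Bessel's inequality gives
$$
\mathbb E\operatorname{Var}(G\mid V,T)\ge\sum_i\mathbb E(\Pi_i\phi_i)^2 .
$$

Given also $(U_{<i},V_{>i})$, the function $\Pi_i\phi_i$ is $\phi_i$ centered in both arguments under $\mu_i\otimes\nu_i$. Its conditional second moment is therefore
$$
\tfrac14\,\mathbb E\{\phi_i(u,v)-\phi_i(u',v)-\phi_i(u,v')+\phi_i(u',v')\}^2,
$$
where $u,u'\sim\mu_i$ and $v,v'\sim\nu_i$ are independent.

When $u<v<u'<v'$, the expression in braces equals $w_i(u',v)$. Indeed, the affine term $\tau w_i$ cancels, and only the pair $(u',v)$ has a negative residual. Both densities dominate $\min(\mu_i,\nu_i)$, so this ordering has probability at least $\{\int\min(\mu_i,\nu_i)\}^4/24$. Jensen's inequality now gives (i).

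*Proof of (ii).* The chain rule gives $\sum_i\mathbb E\,\mathrm{KL}(\mu_i\Vert1)=\mathsf I(U;T)$, and similarly for $\nu_i$. By independence, $\mathsf I(U;T)+\mathsf I(V;T)\le MJ$. Also
$$
\int\min(\mu_i,\nu_i)\ge1-\mathrm{TV}(\mu_i,1)-\mathrm{TV}(\nu_i,1).
$$
Pinsker's and Jensen's inequalities give (ii).

*Proof of (iii).* Fix $i$ and $s$, and condition on $W=(U_{<i},V_{>i},T_{s-1})$. Let $P$ be the conditional law of $A_s$, and let $P_u$ be its law given also $U_i=u$. Define $P'$ and $P'_u$ in the same way for $B_s$ and $V_i$. Bayes' rule gives
$$
\mu_i^s(u)=\mu_i^{s-1}(u)\frac{P_u(A_s)}{P(A_s)},\qquad
\nu_i^s(u)=\nu_i^{s-1}(u)\frac{P'_u(B_s)}{P'(B_s)}.
$$
For nonnegative numbers, $\min(\mu a,\nu b)\ge\min(\mu,\nu)\min(1,a)\min(1,b)$. The messages $A_s$ and $B_s$ are independent given $W$. So (8) yields
$$
\mathbb E\big[\min\{\mu_i^s(u),\nu_i^s(u)\}\mid W\big]\ge\tfrac14\min\{\mu_i^{s-1}(u),\nu_i^{s-1}(u)\}\,e^{-d_i(u)}, \tag{9}
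$$
where $d_i(u)=\mathrm{KL}(P_u\Vert P)+\mathrm{KL}(P'_u\Vert P')$.

Bound the minimum by $\mu_i^{s-1}$ against the first divergence and by $\nu_i^{s-1}$ against the second. The chain rule then gives
$$
\begin{aligned}
\sum_i\mathbb E\int\min(\mu_i^{s-1},\nu_i^{s-1})\,d_i\,du
&\le\sum_i\big\{\mathsf I(U_i;A_s\mid U_{<i},T_{s-1})+\mathsf I(V_i;B_s\mid V_{>i},T_{s-1})\big\}\\
&=\mathrm{Ent}(A_s,B_s\mid T_{s-1})\le MJ .
\end{aligned}
$$
Average (9) over $i$, $W$ and $u$. Apply Jensen's inequality to the measure with density $\min(\mu_i^{s-1},\nu_i^{s-1})$, whose total mass is $\omega_{s-1}$. We obtain
$$
\omega_s\ge\tfrac14\,\omega_{s-1}\exp(-J/\omega_{s-1}). \tag{10}
$$

Put $\lambda=J+2$ and $Z_s=2\lambda/\omega_s$. Since $4z\le e^{2z}$ for $z\ge1$, (10) implies $1/\omega_s\le\exp(\lambda/\omega_{s-1})$. Therefore
$$
\ell(Z_s)\le\log(2\lambda)+\lambda/\omega_{s-1}\le Z_{s-1}.
$$
Iterating gives $\ell_k(1/\omega)\le\ell_k(Z_k)\le Z_0=2J+4$. ∎

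**Step 1: a comparison problem inside the regression model.** The function $w$ is affine in $x^{[2]}$ with slope $(H^{-1})_{22}>0$. So there are an interior point $(u_0,v_0)$ of $J_1\times J_2$ and a number $w_0>0$ such that the set $\{x':|w(u_0,v_0,x')|\ge2w_0\}$ has positive $\pi$-measure.

Draw $x'$ from $\pi$ conditioned on this set, and draw $U,V,\zeta$ independently and uniformly from $[0,1]$. For a small $\gamma>0$, set
$$
x^{[1]}=u_0+\frac{\gamma(U+\zeta)}{\beta_0^{[1]}},\qquad
x^{[2]}=v_0-\frac{\gamma V}{\beta_0^{[2]}},\qquad
y=(u_0,v_0,x')^\top\beta_0+\gamma\zeta .
$$
Call the resulting law $P_*$. Under $P_*$ we have $y-x^\top\beta_0=\gamma(V-U)$, and $\zeta$ is a function of $(y,x')$. Given $(y,x')$, the variables $U$ and $V$ are independent uniforms, and $w$ is affine in them.

For small $\gamma$ we also have $|w|\ge w_0$, $(x^{[1]},x^{[2]})\in J_1\times J_2$ and $f(y-x^\top\beta_0\mid x)\ge\underline f/2$. Given $x'$, the vector $(x^{[1]},x^{[2]},y)$ has a constant density on a parallelepiped. Thus C3) gives $P_0\ge2\kappa P_*$ for some $\kappa\in(0,1/2]$, and so $Q\ge\kappa P_*$.

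Generate each row of the sample from $P_*$ with probability $\kappa$, and call it marked. Otherwise generate it from $(Q-\kappa P_*)/(1-\kappa)$. Reveal the marks, the unmarked rows, the pairs $(y_i,x_i')$ of the marked rows, and all coins.

Suppose that $M$ rows are marked. The only remaining unknowns are independent uniform vectors $U,V\in[0,1]^M$, held by $j_1$ and $j_2$ respectively. Up to a known constant, $S$ has the form of $G$ in Lemma B.1.

**Step 2: from rounds to stages.** Let $k=\lfloor t/D\rfloor$. Let $A_s$ and $B_s$ be the messages sent by $j_1$ and $j_2$ in rounds $(s-1)D+1,\dots,sD$.

All other machines now have known inputs. By induction on $r$, what such a machine $v$ sends in round $r$ is determined by what $j_1$ sent up to round $r-\mathrm{dist}(j_1,v)$ and what $j_2$ sent up to round $r-\mathrm{dist}(j_2,v)$. Hence what $j_1$ sends in round $r$ is determined by $U$ and by what $j_2$ sent up to round $r-D$. The symmetric statement holds for $j_2$. So $A_s$ and $B_s$ have the structure required in Lemma B.1.

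The final view of $j_2$ involves the messages of $j_1$ only up to round $t-D+1\le kD$. It is therefore a function of $V$, $T$ and the revealed variables. Counting the links at $j_1$ and $j_2$ gives $\mathrm{Ent}(T)\le2mnR$.

**Step 3: conclusion.** Further conditioning can only reduce an expected conditional variance. For $n\ge8/\kappa$, Chebyshev's inequality gives $M\ge\kappa n/2$ with probability at least $1/2$. So some value of the revealed variables has both
$$
M\ge\kappa n/2\qquad\text{and}\qquad\mathbb E\operatorname{Var}(G\mid V,T)\le2\eta n .
$$
For this value $J\le4mR/\kappa$. Part (i) gives $\omega^4\le C_2\eta$, where $C_2=\max\{1,384/(\kappa w_0^2)\}$.

If $\eta\le\eta_0:=1/(16C_2)$, then $\omega\le1/2$, and part (ii) gives $J\ge1/4$. In particular $k\ge1$. By (4) and part (iii),
$$
\ell_k(1/\eta)\le4C_2\,\ell_k(1/\omega)\le4C_2(2J+4)\le72C_2J\le288\,C_2mR/\kappa .
$$
This is (7). ∎

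## Appendix C: Proofs of Theorems 3 and 4 and the Corollaries

**Proof of Theorem 3(a).** The estimate $\tilde\beta^{[2]}$ is a function of $\mathcal V$, and $S/n=(H^{-1}\bar g)^{[2]}$. By Lemma A.1, for large $n$,
$$
\{n^{-1}\mathbb E\operatorname{Var}(S\mid\mathcal V)\}^{1/2}\le\sqrt\eta+Cn^{-1/10}\le2\sqrt\eta .
$$
Apply Proposition 1 with $Q=P_0$ and $4\eta$ in place of $\eta$, and use (4). ∎

**Proof of Theorem 3(b).** Write $v_*=\Omega_{22}=\tau(1-\tau)\mathbb Ew^2$ and $\lambda=f_0/\{\tau(1-\tau)\}$. Decrease $\eta_0$ if necessary so that $\eta_0<v_*$.

Let $\Gamma_0(u)=\min\{(1-\tau)u,\tau(1-u)\}$. Take a smooth $\Gamma$ on $[0,1]$ with $\Gamma(0)=\Gamma(1)=0$ and with $\Gamma'$ close to $\Gamma_0'$ in $L^2$. With $\varepsilon=y-x^\top\beta_0$, define for small $\theta$
$$
\frac{dP_\theta}{dP_0}=1-a_\theta(x)\,\Gamma'\big(F(\varepsilon\mid x)\big),\qquad
a_\theta(x)=\frac{F(\theta w(x)\mid x)-\tau}{\Gamma\big(F(\theta w(x)\mid x)\big)} .
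$$

The law of $x$ is unchanged. The conditional distribution function of $\varepsilon$ becomes $F-a_\theta\Gamma(F)$, which equals $\tau$ at $\theta w(x)$. So $P_\theta$ satisfies (1) exactly, with coefficient $\beta_0+\theta H^{-1}e_2$, where $e_2$ is the second unit vector. The second coordinate of this coefficient has derivative
$$
(H^{-1})_{22}=f_0\,\mathbb Ew^2=\lambda v_* .
$$

We have $a_\theta=O(\theta)$ uniformly in $x$. Hence, by the slack in C4), $P_\theta\in\mathcal P$ and $P_\theta\ge P_0/2$ for small $\theta$. Also $\Omega(P_\theta)\to\Omega(P_0)$ as $\theta\to0$.

As $\theta\to0$, the score $s_\theta$ converges uniformly to $-f_0w(x)\Gamma'(F(\varepsilon\mid x))/\Gamma(\tau)$. For $\Gamma=\Gamma_0$ this limit equals $\lambda w(x)\psi(\varepsilon)$, and $F(\varepsilon\mid x)$ is uniform given $x$. So for any $\xi>0$ we can choose $\Gamma$ such that
$$
\|s_\theta-\lambda w\psi(\varepsilon)\|_{L^2(P_\theta)}\le\lambda\xi\qquad\text{for all small }\theta .
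$$

The likelihood ratio of the sample is bounded, positive and continuously differentiable in $\theta$. The score of $\mathcal V$ is therefore $\mathbb E_\theta(\sum_is_\theta(x_i,y_i)\mid\mathcal V)$, and its Fisher information $\mathcal F(\theta)$ satisfies
$$
\mathcal F(\theta)^{1/2}\le\lambda\big\{\operatorname{Var}_\theta S-\mathbb E_\theta\operatorname{Var}_\theta(S\mid\mathcal V)\big\}^{1/2}+\lambda\xi\sqrt n .
$$
Since (7) fails, Proposition 1 gives $\mathbb E_\theta\operatorname{Var}_\theta(S\mid\mathcal V)>\eta n$. Thus, for fixed $\Theta$ and uniformly over $|\theta|\le\Theta/\sqrt n$,
$$
\mathcal F(\theta)\le n\lambda^2\big\{\sqrt{v_*-\eta}+\xi+o(1)\big\}^2 .
$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for a linear function of $\theta$ from below. The bound is the squared slope divided by the sum of the average Fisher information and the information of the prior. The squared-cosine prior on $|\theta|\le\Theta/\sqrt n$ has information $\pi^2n/\Theta^2$. Hence
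$$
\liminf_n\sup_{|\theta|\le\Theta/\sqrt n}n\,\mathbb E_\theta\big(\tilde\beta^{[2]}-\beta_0^{[2]}(P_\theta)\big)^2
\ge\frac{\lambda^2v_*^2}{\lambda^2(\sqrt{v_*-\eta}+\xi)^2+\pi^2/\Theta^2}.
$$
These laws belong to $\mathcal P_n(A)$ for some finite $A$. Let $\Theta\to\infty$ and then $\xi\to0$. The right side tends to $v_*^2/(v_*-\eta)$, which exceeds $v_*+\eta$. ∎

**Proof of Theorem 4.** The lower bounds, and the claim for $t<D$, follow from Theorem 3. Theorem 1 with $k=\lfloor t/D\rfloor$ gives the upper bound on $R_n^*$.

For $R^*$, run the algorithm with accuracy $\eta'$. The vector $\sqrt n\,H^{-1}\bar g$ has mean zero and covariance $\Omega$. By the triangle inequality,
$$
n\,\mathbb E\big(\tilde\beta^{[a]}-\beta_0^{[a]}\big)^2\le\big(\sqrt{\Omega_{aa}}+\sqrt{\eta'}\big)^2 ,
$$
so $\mathcal E_n\le C\sqrt{\eta'}$. Take $\eta'=(\eta/C)^2$ and apply (4). ∎

**Proof of Corollary 1.** For (a), suppose first that $t_n\to\infty$. Put $k_n=\lfloor t_n/D\rfloor$ and choose $\eta_n\to0$ so slowly that $\eta_n\ge n^{-1/6}$ and $\ell_{k_n}(1/\eta_n)=1$. Theorem 1 then applies with a bounded rate.

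Conversely, suppose that both the rate and $t_n$ are bounded along a subsequence. Proposition 1 gives $\mathbb E\operatorname{Var}(S\mid\mathcal V)\ge\eta n$ along it, for some fixed $\eta>0$.

If $\tilde\beta-\hat\beta=o_{P_0}(n^{-1/2})$, then $Y_n=\sqrt n(\tilde\beta^{[2]}-\beta_0^{[2]})$ satisfies $Y_n-S/\sqrt n\overset{p}{\to}0$ by Lemma A.1. Truncate $Y_n$ at $\pm A$. The fourth moments of $S/\sqrt n$ are bounded, so this function of $\mathcal V$ predicts $S/\sqrt n$ with mean squared error at most $C/A^2+o(1)$. For large $A$ this is a contradiction.

For (b), sufficiency is Theorem 1 with $k=\log^*n$. For necessity, Theorem 3(a) and (4) show that $\ell_{\lfloor t/D\rfloor}(n)$ must be bounded. This forces $\lfloor t/D\rfloor\ge\log^*n-O(1)$. ∎

**Proof of Corollary 2.** Theorem 1 gives $\sqrt n(\tilde\beta-\beta_0)=\sqrt n\,H^{-1}\bar g+o_P(1)$. Lemma A.1 and the law of large numbers give $\hat\Omega\overset{p}{\to}\Omega$. The claim follows from the central limit theorem and Slutsky's lemma. ∎
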